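\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{remark}{\bf Remark}
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]

\newcommand{\Real}{\mathbb R}
\newcommand{\Tran}{\mathrm T}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}
\title{Look-Ahead Prediction-Correction for Safety-Critical Control: A Worst-Case Four-Thirds Law with One Newton Step per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a control barrier function quadratic program can be followed in real time when its constraints must hold at every instant. The model is known, the data have two bounded derivatives, and the $p$ constraints are uniformly strictly feasible. Active constraints may be linearly dependent and may switch arbitrarily often. In this setting, applying one polynomial of fixed degree per sampling period $h$ can lose order $h$ in the objective, even with an exact solver. An interior point scheme is designed that takes at most one Newton step per period and prepares a piecewise affine input one block of length $\tau$ in advance. If the actuator replays this input between samples, all constraints hold at all times, and the loss at every instant is $O(\omega(2\tau)+ph^2/\tau)$, where $\omega$ is the forecast error of the external input. For external inputs with $k$ bounded derivatives, the loss is $O((\sqrt p\,h)^{2k/(k+1)})$, so the exponent is $4/3$ when $k=2$. This exponent is proven optimal among all deterministic controllers that issue one polynomial command of fixed degree per period, regardless of computing power. The lower bound is a worst case over problems, and problems of size $O(\log(1/h))$ suffice. Looking many periods ahead is shown to be necessary for improving on order $h$.
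\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{utonomous} systems have to respect their constraints continuously, although their processors finish only finitely many computations per second. The control barrier function (CBF) method expresses safety by inequalities that are linear in the input, and selects the input by a quadratic program (QP) \cite{ames,nguyen}. In a digital implementation, the QP is solved once per sampling period $h$, and its constraints are tightened by a margin of order $h$ to cover the time between samples \cite{breeden}. Explicit formulas and finite-step algorithms reduce the cost of each solution \cite{explicit,finite}.

Wang \emph{et al.} \cite{wang} proposed to dispense with the solver. They replace the constraints by a logarithmic barrier with parameter $c$ and follow the barrier minimizer by the prediction-correction dynamics of \cite{fazlyab}. With $p$ constraints, this minimizer loses at most $p/c$ in the objective. Their safety theorems concern continuous time. For the discrete laws, they observe that a large $c$ makes violations more likely and that the admissible growth of $c$ is tied to the step size. They also list the cost of the matrix inversions as a topic for future work. Behind these observations lies one question. \emph{If one Newton step is available every $h$ seconds and no constraint may ever be violated, how small can the loss be?}

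The existing tracking theory does not settle it. Errors of second or higher order in $h$ are known for smooth unconstrained problems \cite{simonetto} and under strong regularity \cite{dontchev}. Dependent constraints are admitted in \cite{kungurtsev}, under a constant rank condition and with finitely many changes of the active set. Warm-start analyses of interior point methods rely on the previous solution staying in the Newton basin of the next problem \cite{harish}. In a CBF-QP, however, dependence is an ordinary event. It occurs whenever the binding upper bound on a scalar input passes from a saturation limit to a CBF constraint. With several inputs, the minimizer need not even be Lipschitz in the state \cite{regularity}. Example~1 below shows that one such event forces a loss of order $h$, for a hold of any fixed order and with any solver.

The approach of this paper rests on the fact that difficult events cannot be dense in time. Near a switch, a single Newton step may advance time by only about $1/c$. Nevertheless, \emph{every} closed-loop interval of small length $\tau$ can be crossed in $1+O(\sqrt{c\tau})$ steps. A controller working ahead of the plant can spread these steps evenly over its clock, at the price of using an older forecast. The contributions are as follows.
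\begin{enumerate}
\item A look-ahead scheme with one Newton step per period is designed. For a known model, twice differentiable data and uniformly strictly feasible constraints, it is safe at every instant with $c$ as large as a constant times $\tau/h^2$. The actuator is required to replay a stored piecewise affine signal.
\item For external inputs with $k$ bounded derivatives, the best worst-case loss of a deterministic controller issuing one polynomial command of fixed degree per period is shown to be of exact order $h^{2k/(k+1)}$, uniformly over problem sizes. The Newton scheme attains it with $h$ replaced by $\sqrt p\,h$.
\item Every such controller that plans at most $\tau$ seconds ahead is shown to lose order $h^2/\tau$ on some problem, even with a perfect forecast. Hence prediction over a bounded number of periods cannot improve on order $h$ in the worst case.
\end{enumerate}

Several ingredients come from earlier work. Solving for a predicted state and buffering future inputs are established devices \cite{zavala,quevedo}, and blockwise processing improves first-order tracking in \cite{madden}. The analysis of one Newton step follows short-step interior point theory \cite{monteiro}. Square-root counts are classical for approximating convex functions and concavely parameterized solution paths \cite{rote,giesen}. Here such a count is proved for a path driven by the computed input, with a moving constraint matrix. One of the hard examples uses the folding construction of \cite{bental,yarotsky}.

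\emph{Notations.} The norm $\norm{\cdot}$ is Euclidean, except that the state $x$ and the external input $\vartheta$ may carry any norms, with the maximum taken on pairs $(x,\vartheta)$. Matrices and derivatives carry the induced norms. The product $a\circ b$ and the quotient $a/b$ of vectors are componentwise, and $\mathbf 1$ is the vector of ones.

\section{Problem Formulation}
Consider the control affine system
\begin{equation}
\dot x=F(\xi,u)\triangleq f(\xi)+g(\xi)u,\qquad \xi=(x,\vartheta), \label{plant}
\end{equation}
on a finite or infinite time interval starting at $0$. Here $x\in\Real^n$, $u\in\Real^m$, and $\vartheta(t)$ is an external input such as a reference or the motion of an obstacle.

\subsection{CBF-CLF Method}
The ideal input solves
\begin{gather}
J^*(\xi)=\min_{u}\ J(u,\xi)\triangleq\tfrac12\norm{u-r(\xi)}^2 \label{qp}\\
\text{s.t. } s_i(u,\xi)\triangleq b_i(\xi)-a_i^\Tran(\xi)u\ge0,\quad i=1,\dots,p,\nonumber
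\end{gather}
where $r$ is the nominal input. Let $A$ be the matrix with rows $a_i^\Tran$. The constraints may include CBF conditions of any relative degree, input bounds, and relaxed control Lyapunov function (CLF) conditions. Slack variables are counted as components of $u$, and a constant positive definite weight is removed by a linear change of $u$. Thus \eqref{qp} contains the CBF-CLF-QP of \cite{wang}.

\begin{assumption}[Regularity and Strict Feasibility]\label{as1}
There is a set $\Xi$ that contains $\xi(t)$ whenever the constraints have held on $[0,t)$. For some $L\ge1$, the following hold within distance one of $\Xi$.
\begin{enumerate}
\item Each of $f,g,r,a_i,b_i$ is of class $C^2$ and is bounded by $L$ together with its first two derivatives.
\item For each $\xi$ there is $\bar u$ with $\norm{\bar u}\le L$ and $s_i(\bar u,\xi)\ge1/L$ for all $i$.
\end{enumerate}
\end{assumption}

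Typically $\Xi$ consists of the safe states paired with the possible external inputs. The controller does not need to know $\bar u$. Linear independence and strict complementarity are not assumed.

\subsection{Forecasts and Sampled Controllers}
\begin{assumption}[Forecast]\label{as2}
The signal $\vartheta$ is $L$-Lipschitz. At each sampling time $t_0$, the controller can read $\xi(t_0)$ and a forecast $\hat\vartheta$ on $[t_0,t_0+1]$. The first two derivatives of $\hat\vartheta$ are bounded by $L$, $\hat\vartheta(t_0)=\vartheta(t_0)$, and
\[
\Vert\hat\vartheta(t)-\vartheta(t)\Vert\le\omega(t-t_0)
\]
for a known nondecreasing function $\omega$. Without loss of generality, $\omega(t)\le2Lt$.
\end{assumption}

Call $\vartheta$ \emph{$k$-smooth}, for an integer $k\ge1$, if it and its first $k$ derivatives are bounded by one. Its present derivatives of order below $k$ are taken to be available. The Taylor polynomial of degree $k-1$ then satisfies Assumption~\ref{as2} with $\omega(t)=t^k$ on $[0,1]$, provided that $L\ge3$.

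\begin{definition}[Controller with Period $h$]\label{def}
The actuator applies a stored signal, which initially is arbitrary and may depend on the information at time $0$. At each multiple of $h$, the controller issues at most one \emph{command}, determined by the problem data and by the past and present of $\xi$. A command consists of a future time interval and a vector polynomial of degree at most $d$. On that interval, the polynomial replaces the stored signal or is added to it. The controller has \emph{reach} $\tau$ if the signal stored at each time $t$ vanishes on $[t+\tau,\infty)$. It is \emph{safe} if $s(u(t),\xi(t))\ge0$ for all $t$, and its \emph{loss} is
\begin{equation}
\Gamma=\sup_{t}\big[J(u(t),\xi(t))-J^*(\xi(t))\big].
\end{equation}
\end{definition}

The definition covers zero-order and higher-order holds, exact solvers, and the discrete laws of \cite{wang}. The supremum includes the times between samples. By strong convexity, a safe input is always within $\sqrt{2\Gamma}$ of the minimizer of \eqref{qp}.

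\section{Main Results}
\subsection{Look-Ahead Safe Controller Design}
Fix a barrier parameter $c=1/\mu$ and a block length $\tau=3Mh$, where $M$ is a positive integer. Let $\eta=1/100$, and let $K\ge1$ be a constant depending only on $L$. The constraints are tightened to
\begin{equation}
\hat s=s-\varrho\mathbf 1\ge0,\qquad \varrho=K\big(\omega(2\tau)+\mu\big). \label{margin}
\end{equation}
The minimizer of $J-\mu\sum_i\log\hat s_i$ and its multiplier $\lambda>0$ are characterized by the vanishing of the residuals
\[
R=u-r+A^\Tran\lambda,\qquad S=\lambda\circ\hat s-\mu\mathbf 1 .
\]

Suppose that $\xi$ moves with velocity $v$, and put $\beta=(\partial_\xi s)v$. A \emph{Newton step} solves
\begin{equation}
y+A^\Tran z=-e_1,\qquad \hat s\circ z-\lambda\circ Ay=-e_2 \label{newton}
\end{equation}
for two right-hand sides. The \emph{correction} $(y_c,z_c)$ uses $(e_1,e_2)=(R,S)$. The \emph{prediction} $(y_p,z_p)$ uses $(e_1,e_2)=((\partial_\xi R)v,\lambda\circ\beta)$. Both follow from one factorization of the positive definite matrix $\mathbf I_m+A^\Tran\mathrm{diag}(\lambda/\hat s)A$. The duration of the step and the increments are
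\begin{gather}
\Delta=\min\Big\{\frac{\eta}{\sigma},\ \frac{\sqrt\mu}{K},\ \text{time remaining}\Big\},\label{step}\\
\sigma^2=\norm{y_p}^2/\mu+\norm{z_p/\lambda}^2,\nonumber\\
\delta u=y_c+\Delta y_p,\qquad \delta\lambda=z_c+\Delta z_p.\label{increment}
\end{gather}
During the step, $(u,\lambda)$ moves affinely to $(u+\delta u,\lambda+\delta\lambda)$. This is a primal-dual Euler step of the Newton law in \cite{wang,fazlyab}, with learning rate $1/\Delta$. Its duration $\Delta$ is measured in model time and is unrelated to $h$.

When a step starting at time $t$ is used for planning, $v=(F(\xi,u),\dot{\hat\vartheta}(t))$. The external input follows $\hat\vartheta$, and the model state follows the midpoint rule
\begin{equation}
x(t+a)=x+aF\big(\xi+\tfrac a2v,\ u+\tfrac{a}{2\Delta}\delta u\big),\quad 0\le a\le\Delta. \label{mid}
\end{equation}
The affine input pieces covering $I_j=[j\tau,(j+1)\tau)$ form \emph{plan $j$}. Algorithm~\ref{alg} builds the next plan while the current one is applied.

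\begin{algorithm}[tb]
\caption{Look-ahead prediction-correction}\label{alg}
\begin{algorithmic}[1]
\STATE Offline, solve $R=S=0$ at $\xi(0)$ and build plan $0$ by \eqref{newton}--\eqref{mid}.
\FOR{$j=0,1,\dots$}
\STATE At time $j\tau$, start plan $j$ and read $\xi(j\tau)$ and a forecast.
\STATE \emph{Propagate} ($M$ periods). Apply \eqref{mid} from $\xi(j\tau)$ along the pieces of plan $j$, one per period, to obtain a new prediction of $\xi((j+1)\tau)$.
\STATE \emph{Recenter} ($M$ periods). Take the final $(u,\lambda,\xi)$ of plan $j$. Move $\xi$ to the new prediction with constant velocity over a fictitious time $\tau$, using one Newton step per period. These inputs are not applied.
\STATE \emph{Plan} ($M$ periods). Continue with \eqref{newton}--\eqref{mid} across $I_{j+1}$, one step per period, and issue each piece as a command.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Safety and Suboptimality Analysis}
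The first theorem shows that the algorithm never falls behind the plant. All proofs are given in the Appendix.

\begin{theorem}\label{thm1}
Let Assumptions \ref{as1} and \ref{as2} hold. There are constants $K$ and $C$, polynomial in $L$ and independent of all dimensions and of the horizon, with the following property. If $\tau\le1/C$ and
\begin{equation}
Cp\le c\le\frac{\tau}{Ch^2},\label{range}
\end{equation}
then every phase of Algorithm~\ref{alg} ends within its $M$ periods, the controller is safe, and
\begin{equation}
\Gamma\le C\Big(\omega(2\tau)+\frac pc\Big).\label{bound}
\end{equation}
In particular, the largest $c$ in \eqref{range} gives $\Gamma\le C^2(\omega(2\tau)+ph^2/\tau)$.
\end{theorem}

For $\tau$ of order $h$, condition \eqref{range} allows $c$ of order $1/h$. Look-ahead multiplies this value by the number of periods in a block. The factor $p$ comes from the logarithmic barrier, and it disappears if the computation per command is unrestricted.

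\begin{theorem}\label{thm2}
Let Assumptions \ref{as1} and \ref{as2} hold, with $\tau\le1/C$ and $C\le c\le\tau/(Ch^2)$. There is a safe controller with period $h$ and affine commands, built from exact QP solutions, for which $\Gamma\le C(\omega(2\tau)+1/c)$.
\end{theorem}

\begin{corollary}\label{cor1}
Let Assumption \ref{as1} hold and let $\vartheta$ be $k$-smooth. There is $C'$, depending only on $k$ and polynomially on $L$, such that for $\sqrt p\,h\le1/C'$ a suitable choice of $\tau$ and $c$ makes Algorithm~\ref{alg} safe with
\[
\Gamma\le C'(\sqrt p\,h)^{2k/(k+1)}.
\]
For $h\le1/C'$, the controller of Theorem~\ref{thm2} achieves $\Gamma\le C'h^{2k/(k+1)}$.
\end{corollary}

For an external input with bounded acceleration and fixed $p$, the block length is of order $h^{2/3}$, the barrier parameter is of order $h^{-4/3}$, and the loss is $O(h^{4/3})$.

\begin{remark}[Why Short Steps Are Rare]
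The quantity $\Phi=-\lambda^\Tran\beta$ is the rate at which the motion of the constraints raises the cost. Strict feasibility keeps it bounded. A step whose duration is limited by $\sigma$ raises $\Phi$ by at least a constant times $\mu/\Delta$, while steps of full length lower it at a bounded rate. The sum of $\mu/\Delta$ over the short steps is therefore bounded, which gives the count $O(\sqrt{c\tau})$.
\end{remark}

\subsection{Fundamental Limits}
The next theorem shows that the term $h^2/\tau$ and the exponent in Corollary~\ref{cor1} cannot be improved. It places no restriction on computation.

\begin{theorem}\label{thm3}
Fix $k,d\ge1$. There is $\kappa>0$ such that, whenever $h\le\tau\le1/5$, there is a problem on $[0,1]$ satisfying Assumption~\ref{as1} with the following property. Consider any controller in Definition~\ref{def} that is safe for all $k$-smooth signals. Its loss satisfies $\Gamma\ge\kappa h^2/\tau$ for one of these signals, provided that
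\begin{enumerate}
\item[(i)] it has reach $\tau$, in which case it may even know $\vartheta$ in advance; or
\item[(ii)] $\tau^{k+1}\ge h^2$, in which case its reach is arbitrary.
\end{enumerate}
The problem can be chosen with $m=1$ and $L=5$. Alternatively, it can be chosen with $p=2m=O(\log(1/h))$ and $L=O(m^{3/2})$.
\end{theorem}

Taking $\tau=h^{2/(k+1)}$ in (ii) and using Corollary~\ref{cor1} gives the main conclusion.

\begin{corollary}\label{cor2}
Fix $k,d\ge1$ and $L\ge5$. For each problem satisfying Assumption~\ref{as1}, consider the infimum of the losses that safe controllers with period $h$ can guarantee for all $k$-smooth signals. The supremum of this value over problems of all sizes is of exact order $h^{2k/(k+1)}$ as $h\to0$. Moreover, no bound $\mathrm{poly}(m,p,L)\,h^{\alpha}$ with $\alpha>2k/(k+1)$ holds for all problems.
\end{corollary}

The same exponent appears when polynomial commands are replaced by arbitrary messages.

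\begin{corollary}\label{cor3}
Suppose that the controller sends a message of $B\ge1$ bits per period to an actuator that has no measurements but can decode in any deterministic way. For small $h$, there is a problem with $m=1$ and $L=5$ on which every such scheme that is safe for all $k$-smooth signals has worst-case loss at least $\kappa B^{-2}h^{2k/(k+1)}$, where $\kappa>0$ depends only on $k$.
\end{corollary}

\begin{remark}[Scope of the Lower Bounds]
The hard problems depend on $h$, and their size grows with $\tau/h$. A particular fixed problem may allow a better rate. Part (i) shows that a reach of order at least $h^{2/(k+1)}$ is necessary for the optimal worst-case loss. For $k\ge2$, this is an unbounded number of periods.
\end{remark}

\subsection{Online Implementation}
Each period of Algorithm~\ref{alg} needs at most one factorization of an $m\times m$ matrix and a bounded number of evaluations of the data and their first derivatives. There is no line search and no rejected step. Since pieces can be shorter than $h$, the actuator generally runs on a faster clock than the optimizer. A zero-order hold (ZOH) on that clock is sufficient.

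\begin{corollary}\label{cor4}
Suppose that the actuator reads the stored signal every $h_a\le\tau$ seconds and holds the value. Theorem~\ref{thm1} remains true if $\omega(2\tau)$ is replaced by $\omega(2\tau)+h_a$ in \eqref{margin} and \eqref{bound}. In particular, for $2$-smooth signals and small $h_a$, safety and a loss of $O(h_a)$ require only $O(\sqrt p\,h_a^{-3/4})$ evenly spaced Newton steps per unit time.
\end{corollary}

By Example~1 below, order $h_a$ is the best worst-case loss for this actuator, even if the QP is solved exactly at each update. Corollary~\ref{cor4} reaches that order with $O(\sqrt p\,h_a^{1/4})$ factorizations per update, a number that tends to zero with $h_a$.

\section{Examples}
The following examples establish the lower bounds. In each of them $x$ is a clock, $\dot x=1$. Every constraint $s_i\ge0$ can be read as the CBF condition $\dot\psi_i+\psi_i\ge0$ of an auxiliary state with $\dot\psi_i=-\psi_i+s_i$.

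\emph{Example 1.} Let $m=1$ and $r=1$, with constraints $u\le x$ and $u\le-x$. Then $u^*=-|x|$, and every feasible $u$ satisfies $J-J^*\ge|u-u^*|$. Let $x$ pass through zero in the middle of a period. The function $|x|$ has a positive uniform distance $\kappa_d$ from the polynomials of degree at most $d$ on $[-1/2,1/2]$. By scaling, a safe input that is one such polynomial on each period has $\Gamma\ge\kappa_dh$. This applies to the discrete laws of \cite{wang} with any parameters, and to the exact QP with any hold of order $d$.

For the other two examples, let $x=t-1/2$ and $\Xi=\{|x|\le1/2,\ |\vartheta|\le1\}$. Let $\tau\le1/5$, let $N\ge2$ be a power of two, and put
\[
\varepsilon=\frac{\tau}{N^2},\qquad x_i=-\tau+\frac{2\tau i}{N},\quad i=0,\dots,N .
\]
Both examples have the following property. At $x=x_i$ and $\vartheta=\pm\varepsilon$, the last component of the minimizer and every feasible $u$ satisfy
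\begin{equation}
u_m^*=P(x_i)\pm(-1)^i\varepsilon',\qquad J-J^*\ge|u_m-u_m^*|,\label{alternate}
\end{equation}
where $P$ is a polynomial of degree at most two and $|\varepsilon'|\ge\varepsilon/2$.

\emph{Example 2.} Let $m=1$ and $r=2$, with constraints
\begin{equation}
u\le\frac{x_i^2-2x_ix}{2\tau}+(-1)^i\vartheta,\qquad i=0,\dots,N.\label{tangent}
\end{equation}
Assumption~\ref{as1} holds with $L=5$ and $\bar u=-5$. The fraction equals $((x-x_i)^2-x^2)/(2\tau)$. At $x=x_i$, every other fraction exceeds the $i$th one by at least $2\varepsilon$. Hence the $i$th bound is the smallest, and $u^*=-x_i^2/(2\tau)\pm(-1)^i\varepsilon$. Since $r-u^*\ge1$, property \eqref{alternate} follows.

\emph{Example 3.} Let $N=2^{m-1}$ and $r_j=2(m+1-j)$. Writing $u_0=x$, impose the $2m$ linear constraints
\begin{align*}
u_j&\le4^{-j}\tau-\tfrac12|u_{j-1}|,\qquad j=1,\dots,m-1,\\
u_m&\le-\tfrac12|u_{m-1}-\vartheta| .
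\end{align*}
Assumption~\ref{as1} holds with $\bar u=-4\cdot\mathbf 1$ and $L=O(m^{3/2})$.

Let $u^\circ$ be the point at which all displayed inequalities are equalities. By induction on $j<m$, the function $u_j^\circ$ runs linearly back and forth between $-4^{-j}\tau$ and $4^{-j}\tau$ on $2^j$ equal subintervals of $[-\tau,\tau]$, starting from the lower value. Thus $u^\circ_{m-1}(x_i)=-(-1)^i\varepsilon$, and $u_m^\circ(x_i)=-\varepsilon/2\mp(-1)^i\varepsilon/2$ for $\vartheta=\pm\varepsilon$.

For a feasible $u$, let $z_j\ge0$ be the slack of the $j$th displayed inequality, and let $e=u^\circ-u$ with $e_0=0$. Then $|e_j-z_j|\le|e_{j-1}|/2$, so
\[
|e_j-z_j|\le\sum_{l<j}2^{l-j}z_l .
\]
The weights $w_j=r_j-u_j^\circ$, with $w_{m+1}=0$, satisfy $w_j-w_{j+1}\ge1$. Therefore
\begin{align*}
J(u,\xi)-J(u^\circ,\xi)&\ge w^\Tran e\ge\sum_lz_l\Big(w_l-\sum_{j>l}2^{l-j}w_j\Big)\\
&\ge\sum_lz_l\ge|e_m| .
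\end{align*}
This proves that $u^\circ=u^*$ and that \eqref{alternate} holds.

\section{Conclusion}
For uniformly strictly feasible CBF-QPs with a known model and twice differentiable data, the worst-case loss of a safe sampled controller is governed by the balance between the forecast error and $h^2/\tau$. A prediction-correction scheme that works ahead of the plant attains the resulting exponent with one Newton step per period, and no exact solver attains a better one with the same number of commands.

Three matters remain open. The first is whether the factor $\sqrt p$ is necessary when only one linear system can be factored per period. The second is the best exponent for problems of a fixed size. The third is practical tuning, since the constants used here are conservative and the scheme has not been tested numerically.

\appendices
\section{Proofs of the Upper Bounds}
In this appendix, the constant in $O(\cdot)$ is polynomial in $L$ and does not depend on $K$. Remainders in slack vectors and in $\beta$ are measured in the maximum norm. The constant $K$ is chosen large first, and $C$ afterwards.

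Since $\omega(2\tau)\le4L\tau$, a large $C$ gives $\varrho\le1/(2L)$. Hence $\hat s_i(\bar u,\xi)\ge1/(2L)$. All inputs and velocities below are $O(1)$, so every parameter used during $I_j$ lies within $O(\tau)$ of $\xi(j\tau)$. Once $\xi(j\tau)\in\Xi$ is known, Assumption~\ref{as1} therefore applies on a ball containing all of them. That membership is part of the induction in the proof of Theorem~\ref{thm1}.

\subsection{Basic Estimates}
\begin{lemma}\label{lem1}
Let $\lambda\ge0$. Then
\begin{equation}
J(u,\xi)-J^*(\xi)\le\lambda^\Tran s+\tfrac12\norm R^2.\label{dual}
\end{equation}
If $\norm R\le1$ and $\lambda^\Tran\hat s\le2$, then $\norm u+\norm\lambda_1=O(1)$.
\end{lemma}
\emph{Proof.} As a function of $u$, the Lagrangian $J-\lambda^\Tran s$ has gradient $R$ and Hessian $\mathbf I_m$. Its minimum is $J-\lambda^\Tran s-\norm R^2/2$, and weak duality gives \eqref{dual}. Next, $A^\Tran\lambda=R+r-u$ implies
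\[
\lambda^\Tran\hat s(\bar u,\xi)+\norm{u-\bar u}^2=\lambda^\Tran\hat s+(R+r-\bar u)^\Tran(u-\bar u).
\]
Thus $\norm\lambda_1/(2L)+\norm{u-\bar u}^2\le2+(2L+1)\norm{u-\bar u}$, which proves the second claim. \hfill$\square$

Consider any step with
\begin{equation}
\Delta\le\sqrt\mu/K,\qquad\norm{\delta u}\le\sqrt\mu,\label{size}
\end{equation}
along which $\norm u+\norm\lambda_1=O(1)$. A subscript $\theta\in[0,1]$ denotes the value after the fraction $\theta$ of the step, and unmarked quantities refer to its start. Note that $\Delta(\Delta+\norm{\delta u})\le2\mu/K$. Put $\delta s=\Delta\beta-A\delta u$. For both planning and recentering, Taylor's formula gives $\xi_\theta-\xi=O(\Delta)$ and
\begin{align}
\xi_\theta&=\xi+\theta\Delta v+O(\mu/K),\label{e1}\\
\hat s_\theta&=\hat s+\theta\,\delta s+O(\mu/K),\label{e2}\\
R_\theta&=R+\theta(\delta u+A^\Tran\delta\lambda)+O(\sqrt\mu/K),\label{e3}\\
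\beta_\theta&=\beta+O(\sqrt\mu).\label{e4}
\end{align}
The last estimate holds because $v$ is a Lipschitz function of $(t,\xi,u)$ within one phase. The constants do not depend on $p$, since every sum over constraints is weighted by a vector of bounded $\ell_1$ norm. A superscript $+$ denotes the value at $\theta=1$. Define
\[
D=\norm{\delta u}^2-\delta\lambda^\Tran(\hat s^+-\hat s).
\]

A \emph{run} is the sequence of steps in one recentering or planning phase, continued until model time $\tau$ has elapsed. A step is \emph{short} if $\Delta<\sqrt\mu/K$ and it does not end the run.

\begin{lemma}[Number of Steps]\label{lem2}
Suppose that each step of a run satisfies \eqref{size}, with $\norm u+\norm\lambda_1=O(1)$ and $R=O(\sqrt\mu/K)$ at both ends. Suppose also that $D\ge-\mu$ for every step and $D\ge\eta^2\mu/2$ for every short step. For large $K$, the run has at most $1+C_0\sqrt{\tau/\mu}$ steps, where $C_0$ is polynomial in $L$ and $K$.
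\end{lemma}
\emph{Proof.} By \eqref{e3}, $A^\Tran\delta\lambda=-\delta u+O(\sqrt\mu/K)$. Substituting this and \eqref{e2} into $D$ yields
\[
D=-\Delta\,\delta\lambda^\Tran\beta+O(\mu/K).
\]
Let $\Phi=-\lambda^\Tran\beta=O(1)$. By \eqref{e4}, $\Phi^+-\Phi=-\delta\lambda^\Tran\beta+O(\sqrt\mu)$. Hence
\begin{equation}
\Delta\,(\Phi^+-\Phi)=D+O(\mu/K).\label{key}
\end{equation}
For large $K$, a short step has $\Phi^+-\Phi\ge\eta^2\mu/(4\Delta)$. A step with $\Delta=\sqrt\mu/K$ has $\Phi^+-\Phi\ge-2\mu/\Delta=-2K^2\Delta$. Summing over any finite initial part of the run that excludes its last step gives
\[
\frac{\eta^2\mu}{4}\sum_{\rm short}\frac1\Delta\le O(1)+2K^2\tau .
\]
The durations add up to at most $\tau\le1$. By the Cauchy--Schwarz inequality, the number of short steps is at most $(\tau\sum_{\rm short}1/\Delta)^{1/2}=O(K\sqrt{\tau/\mu})$. The number of steps of full length is at most $K\tau/\sqrt\mu\le K\sqrt{\tau/\mu}$. Thus the run terminates, with the stated bound. \hfill$\square$

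\subsection{Proof of Theorem \ref{thm1}}
Put $\nu=\norm R/\sqrt\mu+\norm S/\mu$. Call $(u,\lambda,\xi)$ \emph{centered} if $\lambda>0$ and $\nu\le2\eta^2$.

\begin{lemma}[One Newton Step]\label{lem3}
Let $p\mu\le1$ and let $K$ be large. A Newton step from a centered point satisfies \eqref{size} and ends at a centered point with $R^+=O(\sqrt\mu/K)$. Along the step,
\begin{equation}
\lambda_\theta>0,\quad\hat s_\theta>0,\quad\lambda_\theta^\Tran\hat s_\theta\le2p\mu,\quad\norm{R_\theta}\le\sqrt\mu .\label{cert}
\end{equation}
Moreover, $D\ge-\mu$, and $D\ge\eta^2\mu/2$ if the step is short.
\end{lemma}
\emph{Proof.} The numbers $q_i=\lambda_i\hat s_i/\mu$ satisfy $|q_i-1|\le2\eta^2$. Hence $\hat s>0$, and Lemma~\ref{lem1} gives $\norm u+\norm\lambda_1=O(1)$.

Put $\alpha=z_c/\lambda$ and $\gamma=-Ay_c/\hat s$. Equations \eqref{newton} give $q\circ(\alpha+\gamma)=-S/\mu$ and
\[
\sum_iq_i\alpha_i\gamma_i=\frac{(y_c+R)^\Tran y_c}{\mu}\ge\frac{\norm{y_c}^2-\norm R^2}{2\mu}.
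\]
Expanding $\sum_iq_i(\alpha_i+\gamma_i)^2$, one obtains
\[
\sum_iq_i(\alpha_i^2+\gamma_i^2)+\frac{\norm{y_c}^2}{\mu}\le\frac{2\norm S^2}{\mu^2}+\frac{\norm R^2}{\mu}\le2\nu^2 .
\]
Thus $\norm\alpha$, $\norm\gamma$ and $\norm{y_c}/\sqrt\mu$ are at most $2\nu\le4\eta^2$.

The prediction satisfies $(\beta-Ay_p)/\hat s=-z_p/\lambda$. With $\zeta=\Delta z_p/\lambda$, it follows that
\begin{equation}
\delta\lambda/\lambda=\zeta+\alpha,\qquad\delta s/\hat s=-\zeta+\gamma .\label{scaled}
\end{equation}
Since $\Delta\sigma\le\eta$, these two vectors and $\delta u/\sqrt\mu$ have norm at most $1.1\eta$. This proves \eqref{size}, $\lambda_\theta>0$, and $\norm{u_\theta}+\norm{\lambda_\theta}_1=O(1)$.

By \eqref{newton} and \eqref{increment}, $\delta u+A^\Tran\delta\lambda=-R+O(\Delta)$ and $\hat s\circ\delta\lambda+\lambda\circ\delta s=-S$. Estimates \eqref{e2} and \eqref{e3} now give, in the Euclidean norm,
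\begin{align*}
R_\theta&=(1-\theta)R+O(\sqrt\mu/K),\\
S_\theta&=(1-\theta)S+\theta^2\delta\lambda\circ\delta s+O(\mu/K).
\end{align*}
By \eqref{scaled}, $\norm{\delta\lambda\circ\delta s}\le1.5\eta^2\mu$. Hence $\nu_\theta\le(1-\theta)\nu+2\eta^2$ for large $K$. The endpoint is centered, and $\nu_\theta\le4\eta^2$ implies \eqref{cert}.

Finally, \eqref{e2} and \eqref{scaled} give
\begin{align*}
\frac D\mu&=\frac{\norm{y_c+\Delta y_p}^2}{\mu}+\sum_iq_i(\zeta_i+\alpha_i)(\zeta_i-\gamma_i)+O(1/K)\\
&\ge\Delta^2\sigma^2-17\eta^3-O(1/K).
\end{align*}
A short step has $\Delta\sigma=\eta$. Both claims about $D$ follow for large $K$. \hfill$\square$

\emph{Proof of Theorem \ref{thm1}.} The proof is by induction over the blocks. Suppose that the constraints have held before $j\tau$, so that $\xi(j\tau)\in\Xi$. Suppose also that plan $j$ consists of at most $M$ steps as in Lemma~\ref{lem3}. Plan $0$ starts from $R=S=0$ and is covered by the same estimates as the later plans.

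\emph{Deadlines.} Propagation needs at most $M$ periods. The old and new predictions of $\xi((j+1)\tau)$ are both within $O(\tau)$ of $\xi(j\tau)$, so the recentering velocity is $O(1)$. Lemmas \ref{lem2} and \ref{lem3} thus apply to recentering and to planning. If $C>9C_0^2$, then \eqref{range} gives
\[
C_0\sqrt{c\tau}<\frac{\tau}{3h}=M .
\]
Each run has fewer than $M+1$ steps, hence at most $M$.

\emph{Prediction error.} On a piece satisfying \eqref{size}, compare \eqref{mid} with the exact solution of \eqref{plant} that starts from the same point and is driven by $\hat\vartheta$. Both equal
\[
x+aF+\frac{a^2}{2}\Big((\partial_\xi F)v+g\frac{\delta u}{\Delta}\Big)+O\big(a(\Delta+\norm{\delta u})^2\big).
\]
The local error is therefore $O(a\mu)$. The model starts from the true $\xi(j\tau)$ and uses the applied input on $I_j\cup I_{j+1}$. By Gronwall's inequality, the model parameter of plan $j+1$ differs from the true $\xi(t)$ on $I_{j+1}$ by at most
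\begin{equation}
E=O(\omega(2\tau)+\mu).\label{mismatch}
\end{equation}

\emph{Safety and loss.} By \eqref{cert}, the true slacks satisfy $s_i(u(t),\xi(t))\ge\varrho-O(E)$. This is positive for large $K$, by \eqref{margin}, which completes the induction. Applying \eqref{dual} at the true parameter with the planned multiplier gives
\[
J-J^*\le2p\mu+O(\varrho+E)+\tfrac12\big(\sqrt\mu+O(E)\big)^2 .
\]
This proves \eqref{bound}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}
Use Algorithm~\ref{alg} without recentering, and replace the Newton step as follows. At the start of each step, $(u,\lambda)$ is an exact Karush--Kuhn--Tucker (KKT) pair of the tightened QP at a parameter $\tilde\xi$ with $\tilde\xi-\xi=O(\mu/K)$. Let $\tilde s\ge0$ be its slack at $\tilde\xi$. Each plan starts with $\tilde\xi=\xi$.

Let $\bar\Delta$ be the smaller of $\sqrt\mu/K$ and the time remaining. For $\Delta\in[0,\bar\Delta]$, take a KKT pair $(u^+,\lambda^+)$ at $\tilde\xi^+=\xi+\Delta v$, with slack $\tilde s^+$. By complementarity,
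\begin{align*}
\tilde D&\triangleq\norm{\delta u}^2-\delta\lambda^\Tran(\tilde s^+-\tilde s)\\
&=\norm{\delta u}^2+\lambda^\Tran\tilde s^++(\lambda^+)^\Tran\tilde s\ge0 .
\end{align*}
KKT pairs exist by strict feasibility and are bounded by Lemma~\ref{lem1}. They have a closed graph, the primal part is unique, and the multipliers form a convex set. Hence the possible values of $\tilde D$ form a compact interval that depends upper semicontinuously on $\Delta$.

At $\Delta=0$, one has $A^\Tran\delta\lambda=-\delta u+O(\mu/K)$ and $\tilde s^+-\tilde s=-A\delta u+O(\mu/K)$. Thus $\tilde D=O(\mu/K)<\mu$ there. By connectedness of $[0,\bar\Delta]$, one can choose either $\Delta=\bar\Delta$ with $\tilde D\le\mu$, or some $\Delta>0$ with $\tilde D=\mu$. Interpolate $(u,\lambda)$ affinely and advance the model by \eqref{mid}.

This step satisfies \eqref{size}. By \eqref{e1}, $\tilde\xi^+-\xi^+=O(\mu/K)$, so the construction can continue. At the model parameters, $R=O(\mu/K)$ at both ends and $D=\tilde D+O(\mu/K)$. Lemma~\ref{lem2} applies, and the deadlines are met as before.

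Estimates \eqref{e2} and \eqref{e3} give $R_\theta=O(\sqrt\mu/K)$ and
\[
\hat s_\theta=(1-\theta)\tilde s+\theta\tilde s^++O(\mu/K).
\]
Consequently $\hat s_\theta\ge-\mu\mathbf 1$ and $\lambda_\theta^\Tran\hat s_\theta\le\tilde D+O(\mu/K)\le2\mu$. The last two parts of the proof of Theorem~\ref{thm1} apply with these bounds in place of \eqref{cert}, since the margin $\varrho$ also absorbs the term $-\mu$. \hfill$\square$

\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor4}}
For Corollary~\ref{cor1}, increase $L$ to $3$ if necessary and use the Taylor forecast. Put $\tau_*=(ph^2)^{1/(k+1)}\ge h$. Choose a multiple $\tau$ of $3h$ in $[\tau_*,4\tau_*]$, and let $c=\tau/(Ch^2)$. Since $c/p\ge\tau_*^{-k}/C$, the conditions of Theorem~\ref{thm1} hold when $\sqrt p\,h$ is small. Both terms in \eqref{bound} are then at most a constant times $\tau_*^k$. For Theorem~\ref{thm2}, replace $p$ by $1$.

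For Corollary~\ref{cor4}, Lemma~\ref{lem2} and \eqref{size} bound the total variation of a plan by $\sqrt\mu+C_0\sqrt\tau\le2$. The jump between two plans is $O(1)$. Over two blocks, the held input therefore differs from the planned one by $O(h_a)$ in the $L^1$ norm, which changes the state by $O(h_a)$. The true parameter moves by another $O(h_a)$ during a hold. Thus \eqref{mismatch} increases by $O(h_a)$, and the rest of the proof is unchanged. The final claim follows by taking $h=h_a^{3/4}/\sqrt p$, for which $\tau_*=\sqrt{h_a}$. \hfill$\square$

\section{Proofs of the Lower Bounds}
\subsection{Proof of Theorem \ref{thm3}}
One may assume $d\ge2$. Let $\Theta\ge18(d+2)$ be a constant, and let $N$ be the power of two in $[\Theta\tau/h,2\Theta\tau/h)$. Use Example~2 or Example~3. Then
\[
\frac{h^2}{4\Theta^2\tau}<\varepsilon\le\frac{h^2}{\Theta^2\tau},
\]
so it suffices to prove $\Gamma\ge\varepsilon/2$. Time is labeled by $x$ below.

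Consider case (ii). Fix a smooth function $\chi:\Real\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
\vartheta^\pm=\pm\varepsilon\chi(2+x/\tau).
\]
Since $\varepsilon\le\tau^k/\Theta^2$, both signals are $k$-smooth if $\Theta$ is large in terms of $k$. They vanish for $x\le-2\tau$ and equal $\pm\varepsilon$ on $[-\tau,\tau]$. At $x=-2\tau$, the stored signal is therefore the same in both cases. Let $G$ be its last component.

For each signal, at most $3\tau/h+1\le4\tau/h$ commands are issued while $x\in(-2\tau,\tau]$. Together, their intervals have at most $16\tau/h$ endpoints. The points $x_0,\dots,x_N$ contain more than $16\tau/h$ disjoint groups of $d+2$ consecutive points. Hence the closed interval spanned by some group contains no endpoint. On this interval,
\[
u_m^\pm=a^\pm G+Q^\pm,\qquad a^\pm\in\{0,1\},
\]
where $Q^\pm$ are polynomials of degree at most $d$.

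Let $\mathcal D$ be the finite difference of order $d+1$ on this group, divided by $2^{d+1}$. It annihilates $P$ and $Q^\pm$, and the absolute values of its coefficients sum to one. Thus $\mathcal Du_m^\pm=a^\pm\mathcal DG$, and these two numbers cannot have strictly opposite signs. On the other hand, by \eqref{alternate}, $\mathcal D$ maps the two optimal sequences to $|\varepsilon'|$ and $-|\varepsilon'|$ in some order. If $\Gamma<\varepsilon/2$ for both signals, the inequality in \eqref{alternate} forces $\mathcal Du_m^+$ and $\mathcal Du_m^-$ to have strictly opposite signs. This is a contradiction.

In case (i), take the constant signal $\vartheta=\varepsilon$. The reach condition gives $G=0$ on $[-\tau,\tau]$. The same count yields a group with $\mathcal Du_m=0$, whereas $|\mathcal Du_m^*|\ge\varepsilon/2$. Again \eqref{alternate} gives $\Gamma\ge\varepsilon/2$. \hfill$\square$

\subsection{Proofs of Corollaries \ref{cor2} and \ref{cor3}}
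Take $\tau=h^{2/(k+1)}$. The first claim of Corollary~\ref{cor2} follows from Corollary~\ref{cor1} and from Theorem~\ref{thm3}(ii) with Example~2. In Example~3, every polynomial in $m,p,L$ is bounded by a power of $\log(1/h)$, which gives the second claim.

For Corollary~\ref{cor3}, replace $(-1)^i\vartheta$ in \eqref{tangent} by the $i$th component of a vector $\vartheta\in\Real^{N+1}$, equipped with the maximum norm. Choose $N$ as above with $d=2$ and with $\Theta$ multiplied by $B$. Consider the $2^{N+1}$ signals with components $\pm\varepsilon\chi(2+x/\tau)$. They agree for $x\le-2\tau$, and at most $4B\tau/h<N+1$ bits are sent while $x\in(-2\tau,\tau]$. Two of the signals therefore produce the same input on $[-\tau,\tau]$. They differ in some component $i$, so their minimizers at $x_i$ differ by $2\varepsilon$. For one of them, $\Gamma\ge\varepsilon\ge h^{2k/(k+1)}/(4\Theta^2B^2)$. \hfill$\square$

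\end{document}
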